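# Synthesis of Manufacturing Controllers Beyond Bounded States: A Trichotomy for Hereditary State Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A facility that offers manufacturing as a service must decide whether it can realize a product recipe, and build a controller if it can. For recursion-free ConGolog programs over situation calculus theories with a finite, completely known initial state, this is known to be decidable when states mention boundedly many objects. We show that it remains decidable, with arbitrary first-order axioms, when the joint state of recipe and facility is always a *stock*: a bounded core together with any number of interchangeable, first-order definable kits of bounded size. We then show that this is the limit for hereditary state constraints, that is, constraints preserved under renaming and deleting objects. Fix such a constraint on the finite extensions of finitely many fluents, and allow further fluents that are bounded. Realizability is 2EXPTIME-complete if the constraint bounds the size of states, 2EXPSPACE-complete if it does not but uniformly forces them to be stocks, and $\Sigma^1_1$-complete in every other case.

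## Introduction

When manufacturing is sold as a service, a facility receives recipes for products that it has never made. Before accepting an order, it needs a controller that answers each step of the recipe with operations of its own machines. De Giacomo et al. (2018; 2022) formalize this task as a simulation between ConGolog programs. Their main result is that controllers can be synthesized if the resulting game is *state-bounded*: infinitely many objects may pass through the facility, but only a fixed number are present at once. The proof uses the finite abstractions developed for bounded action theories (De Giacomo, Lespérance, and Patrizi 2016; Calvanese et al. 2018).

Boundedness is attractive because it constrains only the states and leaves the modeller free to write any first-order (FO) axioms. However, it excludes even a batch of identical parts whose size is chosen by the customer. It is natural to ask which other constraints on states would do.

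Earlier work on unbounded states takes two routes. The first restricts the actions. Zarrieß and Claßen (2016) and Hofmann and Claßen (2025) obtain verification and synthesis for two-variable acyclic theories with ground actions, and Abdulla et al. (2016) let actions modify only recently added objects. The second restricts the vocabulary, and is the closest to ours. Lomuscio and Michaliszyn (2014) show that model checking of artifact systems is decidable with a single unary relation, whose size acts as a counter. Two unary relations, or one binary relation, give undecidability (see also Abdulla et al. 2016). These results do not say what happens when a richer vocabulary is subject to a constraint.

In this paper, we answer the question for all *hereditary* constraints, those preserved under renaming and deleting objects. Capacity bounds, keys, acyclicity and bounded treewidth are all of this kind. We keep the setting of De Giacomo et al.: programs are recursion-free, the initial state is finite and known, and equality is the only built-in relation.

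First, we extend their theorem to games whose states consist of a bounded core and arbitrarily many interchangeable, definable kits of bounded size (Theorem 1). The kind of kit may change during a play, and one action may transform or split all kits at once. Secondly, we prove that every hereditary constraint that does not force this form makes realizability $\Sigma^1_1$-complete, provided that bounded auxiliary fluents remain available. We also determine the complexity of the decidable cases (Theorem 2). The boundary can be recognized by counting: realizability is decidable exactly when, for each $k$, the number of non-isomorphic states with $k$ distinguished objects grows at most linearly with their size (Corollary 1).

The algorithm is a reduction to one-counter games (Serre 2006). The lower bounds use two notions from the theory of relations: almost multichainable structures (see Pouzet 2006) and cellular structures (Schmerl 1990). We call them patterns and symmetric patterns, and prove the facts about them that we need.

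## Situation Calculus and ConGolog

We use the concurrent situation calculus (Reiter 2001). Objects form a countably infinite set $\Delta$ of standard names, and there are no functions on objects. A basic action theory (BAT) has finitely many fluents and action types. Situation-independent predicates are treated as fluents that never change.

A compound action term $A(\mathbf x)$ is a finite set of simple action terms that are executed together. The axioms express $\mathit{Poss}(A(\mathbf x),s)$ and $f(\mathbf y,\mathit{do}(A(\mathbf x),s))$ by FO formulas about $s$, with quantifiers ranging over $\Delta$. As an input convention, these formulas can be produced in polynomial time from the theory and $A$. They are otherwise arbitrary.

A *state* $D$ is a set of ground atoms, its *facts*; all other atoms are false. The initial state is finite and listed explicitly. An object is *active* if it occurs in a fact. The *restriction* of $D$ to a set of objects keeps the facts all of whose arguments lie in that set.

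Programs are built from compound actions and tests by sequence, choice, the pick operator $\pi$, iteration, interleaving and synchronized concurrency. Their semantics is given by $\mathit{Trans}$ and $\mathit{Final}$ (De Giacomo, Lespérance, and Levesque 2000), in the variant of De Giacomo et al. (2018), where every transition executes exactly one compound action.

We need only the following representation (De Giacomo et al. 2016; 2018). A remaining program consists of a *program counter*, taken from a finite set, and an *environment* $\mathbf x$ holding the values of the pick variables. Unfolding the definitions turns $\mathit{Final}$ into an FO formula and $\mathit{Trans}$ into finitely many alternatives. Each alternative picks objects $\mathbf z$, checks an FO guard, executes an action, and continues with a new program counter and an environment drawn from $\mathbf x,\mathbf z$. Program counters and alternatives have polynomial size and can be listed in exponential time.

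## Orchestration via Games

An *instance* consists of a target program (the recipe) and an available program (the facility), over BATs with disjoint fluents, together with a mapping. The mapping gives a facility program $\delta_A(\mathbf x)$ for each action $A(\mathbf x)$ of the recipe, and a formula $\varphi_f$ over facility fluents for some of the recipe's fluents $f$. Tests in the recipe may also observe the current facility fluents.

A pair of recipe and facility configurations is *ok* if each mapped fluent $f$ agrees with $\varphi_f$, and the facility is final whenever the recipe is.

**Definition 1 (Realizability; De Giacomo et al. 2018).** A *simulation* is a set $R$ of ok pairs with the following property. For each pair in $R$ and each recipe step $A(\mathbf a)$ from it, some finite action sequence is both a partial execution of the facility program and a complete execution of $\delta_A(\mathbf a)$, and leads to a pair in $R$. The instance is *realizable* if its initial pair lies in a simulation. A *controller* is a function that returns such a sequence, the *reply*, for each pair of such a simulation and each recipe step.

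The *arena* of an instance has two players, Target and System. A position records the turn, the remaining recipe, facility and mapping programs, and the *joint state*, which is the union of the current states of the two theories.

- Target makes a recipe step $A(\mathbf a)$. This loads $\delta_A(\mathbf a)$ as the mapping program and passes the turn.
- System makes a common step of the facility and mapping programs. Alternatively, it may pass the turn if the mapping program is final and the current pair is ok.

Play starts on System's turn with the empty mapping program. A player who cannot move loses. System wins an infinite play if Target has the turn infinitely often.

**Lemma 1.** *An instance is realizable iff System wins its arena.*

*Proof.* Given a simulation containing the initial pair, System passes and then plays out the replies. Conversely, fix a winning strategy. It ends each of System's turns after finitely many steps, so the pairs that occur at Target's turns in its plays form a simulation containing the initial pair. $\square$

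We treat the constants of the instance as environment entries that never change. After padding, a position is a triple $(\lambda,\mathbf x,D)$, where the *location* $\lambda$ holds the turn and program counters, $\mathbf x\in\Delta^p$, and $p$ is polynomial. Moves are given by exponentially many *rules* of polynomial size. A rule at $\lambda$ lets the player pick $\mathbf z\in\Delta^p$ satisfying a guard $\gamma(\mathbf x,\mathbf z)$. It specifies a new location, a new environment drawn from $\mathbf x,\mathbf z$, and the new state
$$\{f(\mathbf y)\mid D\models u_f(\mathbf y,\mathbf x,\mathbf z)\}.$$
The formulas $\gamma$ and $u_f$ are FO and constant-free. Hence positions that are isomorphic, under a permutation of $\Delta$, have the same successors up to isomorphism.

## Modelling Unbounded Stock

Two disjoint tuples $\mathbf a,\mathbf a'$ of distinct objects, of equal length, are *swappable* in $D$ if the permutation $(\mathbf a\ \mathbf a')$ is an automorphism of $D$. This permutation exchanges them componentwise and fixes everything else. Two disjoint finite sets are *twins* if they have swappable enumerations.

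By conjugation, swappability is transitive on pairwise disjoint tuples. Thus a family of pairwise twin sets can be enumerated so that every permutation of the resulting tuples is an automorphism.

**Definition 2 (Stock).** Let $\kappa(x,y)$ be a constant-free FO formula and $b\ge1$. A finite state is a *$(\kappa,b)$-stock* if:

- $\kappa$ defines an equivalence relation on its active objects, whose classes, called *kits*, have at most $b$ objects each; and
- some family of pairwise twin kits covers all but at most $b$ active objects.

Every state with at most $b$ active objects is a $(=,b)$-stock, by the empty family.

**Example 1.** Consider the recipe
$$(\pi x.\,\mathit{load}(x))^*;\ \mathit{coat};\ \textbf{while}\ \exists x.\,\mathit{pending}(x)\ \textbf{do}\ \pi x.\,\mathit{ship}(x).$$
The facility mounts each loaded part on its own carrier, coats the whole batch in one operation, and forgets a part and its carrier on shipping. Its tools are described by bounded fluents. Let $\kappa(x,y)$ say that $x=y$ or that one is mounted on the other. Apart from the kit being handled, all kits formed by a part and its carrier are twins. So the joint states are $(\kappa,b)$-stocks for a fixed $b$, although the arena is not state-bounded.

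Now fix a finite set $\sigma$ of fluents of positive arity.

**Definition 3 (Hereditary constraint).** A *hereditary constraint* is a nonempty class $\mathcal C$ of finite $\sigma$-states that is closed under renaming and restriction. It is *bounded* if its members have boundedly many active objects. It is *single-stock* if there are a $\sigma$-formula $\kappa$ and a number $c$ such that all its members are $(\kappa,c)$-stocks.

**Definition 4 (Realizability under a constraint).** The input to $\mathrm{Real}(\mathcal C)$ is an instance and a number $b$ in binary. It is promised that, in every reachable position, the $\sigma$-facts form a member of $\mathcal C$ and the other facts mention at most $b$ objects. The question is whether the instance is realizable.

For every $\mathcal C$, this problem includes all state-bounded instances, since $\sigma$ may be left unused. All our reductions produce inputs that satisfy the promise.

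## Controller Synthesis

Fix an instance, $\kappa$ and $b$, and let $r\ge 1$ bound the arities of the fluents. We represent a position by a finite description and one number, and show that a move either changes this number by a constant or sets it to a constant. We write $[n]=\{1,\dots,n\}$.

### Templates

**Definition 5 (Template).** A *template* $\tau$ consists of a location, a finite *core* $K$, an environment in $K$, a *width* $\ell\ge0$, and a set of facts over $K\cup([r]\times[\ell])$ that is invariant under permutations of $[r]$.

The position $\tau[n]$ has the location and environment of $\tau$, and $n$ *petals* $\{i\}\times[\ell]$, $i\in[n]$. An atom over the core and these petals is a fact iff renumbering its petals injectively into $[r]$ gives a fact of $\tau$. All other objects are *unused*, and occur in no fact.

Call $\tau$ *small* if $\ell\le b$ and $|K|\le k:=(p+2)b$. A position whose state is a $(\kappa,b)$-stock is isomorphic to some $\tau[n]$ with $\tau$ small and $n$ at most the number of active objects. Indeed, we can take as petals the kits of the covering family that avoid the environment. Up to renaming there are doubly exponentially many small templates.

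**Lemma 2.** *Let $\varphi$ be constant-free of quantifier rank at most $q$, and let $\mathbf a$ meet no petals other than the first $h$. The truth value of $\varphi(\mathbf a)$ in $\tau[n]$ is the same for all $n\ge h+q$.*

*Proof.* In the $q$-round Ehrenfeucht–Fraïssé game, Duplicator starts from the identity on $K$, $\mathbf a$ and the first $h$ petals. When a new petal is touched, she matches it coordinatewise with a new petal on the other side. She matches new unused objects with new unused objects. At most $h+q$ petals are needed on either side. $\square$

### A one-counter abstraction

On finite states, being a $(\kappa,b)$-stock is expressed by a sentence of quantifier rank $O(b+r+|\kappa|)$. It quantifies over the exceptional objects, enumerations of two kits, and the arguments of a fact. Swappability of two given tuples is expressed with rank $r$. Let $q\ge r$ bound the ranks of this sentence, of $\kappa$, and of all formulas in the rules. Put
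$$N=p+q+b+r+2.$$

A pick is *normal* if its entries lie in $K$, in the first $p$ petals, or among $p$ fixed unused objects. For $n\ge N$, every pick is mapped to a normal one by an automorphism of $\tau[n]$.

**Lemma 3.** *Fix a small template $\tau$, a rule at its location, and a normal pick. Either the guard fails in $\tau[n]$ for all $n\ge N$, or it holds for all $n\ge N$. In the latter case, one of the following is true for all $n\ge N$ at once:*

1. *the new state is not a $(\kappa,b)$-stock;*
2. *it is, and the new position is isomorphic to $\tau''[e]$;*
3. *it is, and the new position is isomorphic to $\tau''[n+e]$.*

*Here $\tau''$ is small and $|e|\le k+pb+p$. The case, $\tau''$ and $e$ do not depend on $n$, and can be computed from the move at $n=N$.*

*Proof.* The claim about the guard follows from Lemma 2. Let $K'$ consist of $K$, the first $p$ petals and the $p$ fixed objects, so that $|K'|\le k+pb+p$.

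The truth of $u_f(\mathbf y,\mathbf x,\mathbf z)$ is invariant under permutations of the remaining petals and of the remaining unused objects. As $\mathbf y$ meets at most $r$ petals, Lemma 2 shows that it is also independent of $n$. If some new fact mentions an unused object outside $K'$, the new state is infinite for every $n$, and case 1 holds.

Otherwise the new position is $\tau'[m]$, where $m=n-p$ and $\tau'$ is a fixed template with core $K'$ and width $\ell$. By Lemma 2, whether its state is a $(\kappa,b)$-stock does not depend on $m$. Suppose that it is. If no petal object is active, the position does not depend on $m$ either, and case 2 holds.

Assume then that petals contain active objects. A kit that meets a petal lies inside it. For suppose that it contained $u$ in the petal and $v$ outside. Permuting the petals that do not contain $v$ would put at least $m-1>b$ objects into the kit of $v$. So every petal contains the same number $j\ge1$ of kits, and all other kits lie in $K'$.

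Each kit in a petal belongs to a family of $m>b$ twins, and the covering family must contain one of them. Hence a single twin class $\mathcal T$ of kits contains both the covering family and all kits in petals. At most $b$ active objects lie outside the kits of $\mathcal T$.

Let $d$ be the number of kits of $\mathcal T$ that lie in $K'$ and avoid the new environment. Form $\lfloor d/j\rfloor$ groups of $j$ such kits, and discard the inactive coordinates of the petals. Each group has an enumeration that is swappable with the first petal of $\tau'[m]$: match its kits with the $j$ kits of that petal and compose the $j$ disjoint swaps. By Lemma 2, the kits in $K'$, the kits in that petal, and swappability among their enumerations do not depend on $m$. So the same groups and enumerations work for every $m$.

Regard the groups as further petals. All petals can now be permuted freely. Keep in the core only the remaining active objects and the environment. These comprise:

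- at most $b$ active objects outside $\mathcal T$;
- at most $pb$ objects in the environment or in kits that meet it;
- fewer than $j$ leftover kits, which together have at most $\ell\le b$ objects.

This core and $r$ of the old petals determine a small template $\tau''$ that is independent of $m$. Case 3 holds with $e=\lfloor d/j\rfloor-p$. $\square$

When an action splits every kit into several, the pieces stay together in one petal. This is why the number of petals never has to be multiplied.

We use the following theorem of Serre (2006). Consider a parity game on the configuration graph of a finite-state machine with one nonnegative counter, unit updates and zero tests. Its winner from the initial configuration can be decided in space polynomial in the size of the machine.

**Theorem 1.** *Given an instance, a formula $\kappa$ and a number $b$ in binary, one can decide in doubly exponential space whether all reachable joint states are $(\kappa,b)$-stocks and, if so, whether the instance is realizable. If both hold, one can effectively construct a computable controller.*

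*Proof.* Check the initial state directly. Then build a game with configurations $(\tau,n)$, where $\tau$ is small and $(\tau,n)$ stands for $\tau[n]$. Add an error sink for moves whose result is not a $(\kappa,b)$-stock.

For $n\ge N$, the moves are given by Lemma 3. For each $n<N$, compute the successors of $\tau[n]$ for all picks from its core, its petals and $p$ unused objects. Encode each successor that is a stock as some $(\tau'',e)$ with $e\le k+Nb+p$.

The positions examined have exponentially many objects, apart from unused ones, of which one per variable suffices to evaluate a formula. Twins can be found by trying all enumerations. So the construction takes doubly exponential time.

Each move compares the counter with constants, and then adds a constant or sets the counter to a constant. All constants are at most exponential. We implement comparisons and additions by deterministic chains of unit steps and zero tests, and assignments by first emptying the counter in a loop. These auxiliary computations always terminate, and their states do not count as turns of Target. Dead ends lead to winning or losing sinks. The result is a one-counter Büchi game of doubly exponential size.

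Relate a position of the arena to $(\tau,n)$ if it is isomorphic to $\tau[n]$. By construction, related positions have the same owner and matching moves, up to the first error. So the error sink is reachable iff some reachable state is not a $(\kappa,b)$-stock. If it is unreachable, the two games have the same winner. Serre's theorem decides both questions in doubly exponential space, the first as a game with one player. Lemma 1 then decides realizability.

The same procedure decides the winner from any reachable position. Given a recipe step from a winning position, the controller enumerates the finite replies until one ends in a winning position of Target's turn. Such a reply exists, so the search terminates. $\square$

Taking $\kappa$ to be equality recovers the synthesis theorem of De Giacomo et al. (2018) for state-bounded arenas.

## Limits of Controller Synthesis

Fix a hereditary constraint $\mathcal C$, and let $r$ now bound the arities in $\sigma$. We show that if $\mathcal C$ is not single-stock, a facility can run two counters without ever leaving $\mathcal C$. The difficulty is that we cannot choose the relations: they are dictated by $\mathcal C$, and only boundedly many objects can be labelled by other fluents.

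A *register* is an auxiliary fluent that always holds exactly one tuple. To *mark* an object is to keep it in a dedicated unary register, so that formulas can refer to it.

**Definition 6 (Counters).** $\mathcal C$ *supports $d$ counters* if there is a BAT over $\sigma$ and finitely many registers, with constant-free precondition and successor state axioms, that has the following properties.

- In every state reached by executable simple actions, the $\sigma$-facts form a member of $\mathcal C$. The state encodes a vector $(v_1,\dots,v_d)\in\mathbb N^d$, initially zero.
- For each $i$, a constant-free sentence expresses $v_i=0$.
- For each $i$, there are action types $\mathit{inc}_i$ and $\mathit{dec}_i$. Their executable instances change $v_i$ by $+1$ and $-1$, respectively, and preserve the other values. Some instance of $\mathit{inc}_i$ is always executable, and some instance of $\mathit{dec}_i$ is executable iff $v_i>0$.

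### Patterns

**Definition 7 (Pattern).** A *pattern* $M$ is a $\sigma$-state over a finite core $K$ and petals $\{i\}\times[\ell]$, $i\in\mathbb Q$, in which the truth of an atom is unchanged by order-preserving renumberings of the petals it mentions. It is *symmetric* if this holds for all injective renumberings. It is *in $\mathcal C$* if all its finite restrictions belong to $\mathcal C$, up to renaming.

We always discard inactive coordinates, so that every petal object is active.

An *item* of a state is a maximal set of active objects that occur in exactly the same facts. Items have at most $r$ objects, and they are the classes of an FO formula $\kappa_0$.

**Lemma 4.** *If $\mathcal C$ is unbounded, there is a pattern in $\mathcal C$ with nonempty petals. If $\mathcal C$ is not single-stock, there is one in which each petal contains two distinct items that are not twins.*

*Proof.* We begin with the second claim. For every $n\ge1$, some $D\in\mathcal C$ is not a $(\kappa_0,2rn)$-stock. Choose greedily $n$ disjoint pairs $(I_j,J_j)$ of distinct non-twin items of $D$. This cannot stop early, since the remaining items would then be pairwise twins covering all but at most $2rn$ objects.

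Let $W_j$ be the set of objects in the following facts:

- one fact mentioning $I_j$ and, for each object of that fact outside $I_j$, a fact that separates it from $I_j$ by mentioning just one of the two;
- the corresponding facts for $J_j$;
- for each bijection $I_j\to J_j$, a fact that the associated swap maps to a non-fact.

The size of $W_j$ is bounded in terms of $r$. In every restriction of $D$ to a superset of $W_j$, the sets $I_j$ and $J_j$ are items and are not twins.

List the sets $W_j$ as tuples $\mathbf w_j$ of a fixed length, allowing repetitions. Colour each increasing sequence of at most $\max(r,2)$ indices by the equalities and facts among the entries of its tuples, and by the positions of the chosen items. There are finitely many colours. By Ramsey's theorem, as $n$ grows we obtain arbitrarily long subsequences on which the colour depends only on the number of indices. By the pigeonhole principle, we may assume that all these subsequences have the same colours.

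In such a subsequence, suppose that entry $a$ of $\mathbf w_i$ equals entry $a'$ of $\mathbf w_j$ for $i<j$. For $i<i'<j$, entry $a$ is then the same in $\mathbf w_i$ and $\mathbf w_{i'}$, so it is constant throughout. Thus the constant entries form a core, and the others form pairwise disjoint petals. The items $I_j,J_j$ lie in petals, since they are disjoint for different $j$.

The colours therefore define a pattern $M$, which is in $\mathcal C$ by heredity. In each petal, the two chosen sets are non-twin items of every finite restriction that contains the core and that petal. Hence they are non-twin items of $M$.

For the first claim, take $n$ distinct active objects $a_j$ of a member of $\mathcal C$, and let $W_j$ be the set of objects in a fact mentioning $a_j$. Apply the same argument, recording the position of $a_j$. $\square$

### Ordered patterns

**Lemma 5.** *If some pattern $M$ in $\mathcal C$ is not symmetric, then $\mathcal C$ supports two counters.*

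*Proof.* Permutations are products of adjacent transpositions. So there are an atom and two petals, consecutive among those it mentions, whose exchange changes its truth value. Choose them so that the number $h$ of argument positions filled from these two petals is least. Let $\mathbf x$ and $\mathbf y$ list the arguments from the one petal and from the other, and call the remaining arguments *parameters*. For any tuple $\mathbf u$ within a petal, write $\mathbf u_t$ for the tuple with the same coordinates in petal $t$.

*States.* We use the restriction of $M$ to $K$ and the petals $-r,\dots,w+r+1$. The petals $1,\dots,w$ form the *window*. The core and the $r+1$ petals on each side of the window are marked. Every window object is active, because the other petals of a fact mentioning it can be moved to marked ones. So the window is definable as the set of unmarked active objects.

Place the parameters, in their original order, in $K$ and at fixed positions among the outer $r$ petals on each side. Negating the atom if necessary, we get a literal $\phi$ such that, for distinct $i,j\in\{0,\dots,w+1\}$,
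$$\phi(\mathbf x_i,\mathbf y_j)\iff i<j.$$

Let $X$ be the set of tuples of window objects that satisfy the same $\sigma$-atoms as $\mathbf x_1$, with marked objects allowed as further arguments. Define $Y$ likewise from $\mathbf y_1$. By order invariance, $X$ and $Y$ are defined by formulas independent of $w$, and they contain $\mathbf x_i$ and $\mathbf y_i$, respectively, for all $i\in[w]$.

*Every tuple of $X$ or $Y$ lies in one petal.* For $\mathbf u\in X$, the literal $\phi(\mathbf u,\mathbf y_0)$ is false and $\phi(\mathbf u,\mathbf y_{w+1})$ is true. In $M$, let $t$ increase from $0$ to $w+1$, skipping the petals of $\mathbf u$. The truth of $\phi(\mathbf u,\mathbf y_t)$ can change only when $t$ passes one of them, which amounts to exchanging two consecutive petals. If $\mathbf u$ met several petals, each such exchange would involve fewer than $h$ argument positions and would change nothing. This is a contradiction. The argument for $Y$ is the same.

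It follows that every window petal contains the same number $\mu\ge1$ of tuples of $Y$, and that $\mu$ does not depend on $w$.

*The literal $\phi$ compares petals.* Let $\mathbf u\in X$ lie in petal $i$ and $\mathbf v\in Y$ in petal $j$. If $i<j$, we use order invariance and the definitions of $X$ and $Y$ alternately to get
$$\phi(\mathbf u,\mathbf v)\equiv\phi(\mathbf u,\mathbf v_{w+1})\equiv\phi(\mathbf x_i,\mathbf v_{w+1})\equiv\phi(\mathbf x_0,\mathbf v)\equiv\phi(\mathbf x_0,\mathbf y_j),$$
which is true. If $i>j$, exchanging the roles of $0$ and $w+1$ shows that $\phi(\mathbf u,\mathbf v)$ is false.

*Counter values.* Put $S(\mathbf u)=\{\mathbf v\in Y\mid\neg\phi(\mathbf u,\mathbf v)\}$. This set contains all tuples of $Y$ in petals before that of $\mathbf u$, and none in petals after it. Hence $|S(\mathbf x_i)|=\mu(i-1)+\mu_0$ for a constant $\mu_0$.

A counter with value $v$ is a register, separate from the marks, that holds some $\mathbf u\in X$ with $|S(\mathbf u)|=\mu v+\mu_0$. The zero test $|S(\mathbf u)|=\mu_0$ is FO. For $\mathbf u,\mathbf u'\in X$, one of the two differences between $S(\mathbf u)$ and $S(\mathbf u')$ has at most $\mu$ elements. So $|S(\mathbf u')|=|S(\mathbf u)|+\mu$ is equivalent to the FO condition
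$$\bigvee_{e=0}^{\mu}\Big(|S(\mathbf u)\setminus S(\mathbf u')|=e\ \wedge\ |S(\mathbf u')\setminus S(\mathbf u)|=e+\mu\Big).$$
Increments and decrements move a register along this relation, and a decrement also requires a nonzero value.

*Growth.* Initially $w=2$ and both registers hold $\mathbf x_1$. Every increment also appends a petal, so that $w\ge v+2$ always holds for both values $v$. Thus $\mathbf x_{v+2}$ is available for an increment, and $\mathbf x_v$ for a decrement.

To append a petal, the action picks $\ell$ distinct inactive objects as the new last petal. An atom mentioning it mentions at most $r$ of the last $r+1$ petals. Renumbering these, in order, into the last $r$ old petals gives an old atom with the same truth value in $M$. All objects affected are marked or are arguments of the action. So a finite case distinction on equalities gives FO successor state axioms.

Finally, the action shifts the right-hand marks by one petal. By order invariance, and since the new window petal comes last, the sets $S(\mathbf u)$ of old tuples do not change. $\square$

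### Symmetric patterns

Let $M$ be symmetric. A set $B\subseteq[\ell]$ of coordinates is *free* if its *copies* $\{i\}\times B$, enumerated by coordinates, are pairwise swappable. The set $[\ell]$ is free. If $B\subset B'$ are both free, then so is $B'\setminus B$, by composing the swaps. Hence $[\ell]$ can be partitioned into minimal nonempty free sets. We fix such a partition and call its members *blocks*. The copies of each block can be permuted independently of everything else.

The next lemma allows a formula to recognize a copy of a block, even if no fact links its objects.

**Lemma 6.** *If a tuple $\mathbf t$ of petal objects is swappable in $M$ with a copy $\mathbf s$ of a block, then $\mathbf t$ enumerates a copy of a block.*

*Proof.* Let $E$ be a block copy that meets $\mathbf t$, and let $T$ enumerate their intersection. Choose further copies $\mathbf s_1,\mathbf s_2,\dots$ of the block of $\mathbf s$, and $E_1,E_2,\dots$ of the block of $E$, in distinct petals that avoid $\mathbf s$, $\mathbf t$ and $E$.

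Both $g_i=(\mathbf t\ \mathbf s_i)$ and $h_j=(E\ E_j)$ are automorphisms. The only objects moved by both are those of $T$. So the commutator $g_ih_jg_ih_j$ is the 3-cycle of tuples
$$T\mapsto g_i(T)\mapsto h_j(T)\mapsto T.$$
These cycles generate all even permutations of finite support of the tuples $T$, $g_i(T)$ and $h_j(T)$.

Any transposition of two of these tuples acts on a given atom like an even permutation: compose it with a transposition of two further tuples that the atom does not mention. So all such transpositions are automorphisms.

In particular, $g_1(T)$ and $g_2(T)$ are swappable. They occupy the same coordinates of $\mathbf s_1$ and $\mathbf s_2$, so these coordinates form a free set. By minimality of the block, $T$ is all of $\mathbf t$. The same argument for $h_1(T)$ and $h_2(T)$ shows that $T$ is all of $E$. $\square$

**Lemma 7.** *Let a symmetric pattern $M$ in $\mathcal C$ have blocks $B_1,\dots,B_d$ such that copies of different $B_i$ are not twins. Then $\mathcal C$ supports $d$ counters.*

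*Proof.* Encode $(v_1,\dots,v_d)$ by the restriction $D$ of $M$ to the core, $r+1$ petals, and $v_i$ *extra* copies of each $B_i$. The core and the $r+1$ petals are marked. All objects of extra copies are active in $D$, because the other block copies mentioned by a fact can be moved into marked petals.

Let $\mathbf s_i$ be the copy of $B_i$ in the first marked petal. Let the FO formula $\theta_i(\mathbf t)$ say that $\mathbf t$ consists of distinct unmarked active objects and is swappable with $\mathbf s_i$. Every extra copy of $B_i$ satisfies $\theta_i$.

Conversely, suppose that $D\models\theta_i(\mathbf t)$, and take any atom over the objects of $M$. Swap each block copy that it mentions outside $D$ with an unmentioned copy in the other $r$ marked petals. This automorphism of $M$ moves all arguments of the atom into $D$, and it commutes with $(\mathbf t\ \mathbf s_i)$. Hence $(\mathbf t\ \mathbf s_i)$ preserves the truth of the atom, and so is an automorphism of $M$. By Lemma 6, $\mathbf t$ enumerates a block copy. Being unmarked and a twin of $\mathbf s_i$, it is an extra copy of $B_i$.

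The zero test is thus $\neg\exists\mathbf t.\,\theta_i(\mathbf t)$. The action $\mathit{dec}_i(\mathbf t)$ requires $\theta_i(\mathbf t)$ and deletes all facts that mention an object of $\mathbf t$.

The action $\mathit{inc}_i$ picks distinct inactive objects as a new copy of $B_i$. An atom mentioning the new copy misses some marked copy of $B_i$, and is made true iff substituting that marked copy gives an old fact. This is FO, and produces the required restriction of $M$. $\square$

**Lemma 8.** *If $\mathcal C$ is unbounded, it supports one counter. If it is not single-stock, it supports two.*

*Proof.* Take the pattern $M$ of Lemma 4. By Lemma 5, we may assume that it is symmetric. It has a block, so Lemma 7 gives the first claim.

For the second, let $I,J$ be non-twin items in one petal. Each lies within a block copy. Indeed, if $x$ and $y$ lie in different block copies, take a fact mentioning $x$ and swap the copy of $y$ with an unmentioned one. The resulting fact mentions $x$ but not $y$.

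If $I$ and $J$ are both whole block copies, then no copy of the one block is a twin of a copy of the other, and Lemma 7 applies with $d=2$.

Otherwise, a copy of some block $B$ contains two different items. Then some fact mentions an object $x$ of this copy and omits another object $y$ of it. Let $B^-$ be $B$ without the coordinate of $y$. Define a symmetric pattern $M'$ in $\mathcal C$ in which each petal consists of a whole petal of $M$ together with a copy of $B^-$ taken from a further petal.

The old blocks are still free in $M'$. They are still minimal, because restricting $M'$ to the core and the whole petals gives back $M$. The coordinates $B^-$ are free too. Among them, the coordinate of $x$ is active, as we see by moving the other block copies of the chosen fact into whole petals. So the active coordinates of $B^-$ split into blocks that are smaller than $B$. Sets of different sizes are not twins, and Lemma 7 applies to $M'$ with $d=2$. $\square$

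### The classification

We use two known results. Alternating exponential space equals 2EXPTIME (Chandra, Kozen, and Stockmeyer 1981). It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with zero counters, has a run that visits its initial instruction infinitely often (Alur and Henzinger 1994).

**Theorem 2.** *Let $\mathcal C$ be a hereditary constraint.*

1. *If $\mathcal C$ is bounded, $\mathrm{Real}(\mathcal C)$ is 2EXPTIME-complete.*
2. *If $\mathcal C$ is unbounded and single-stock, $\mathrm{Real}(\mathcal C)$ is 2EXPSPACE-complete.*
3. *Otherwise, $\mathrm{Real}(\mathcal C)$ is $\Sigma^1_1$-complete. It is then undecidable even for recipes consisting of one action.*

*In cases 1 and 2, controllers for realizable instances can be synthesized.*

*Proof.* *Upper bounds.* In case 1, the arena has doubly exponentially many reachable positions up to isomorphism. Its quotient can be built in doubly exponential time, and finite Büchi games are solvable in polynomial time.

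In case 2, let all members of $\mathcal C$ be $(\kappa,c)$-stocks. Extend $\kappa$ to $\kappa'$ by making each object that occurs in no $\sigma$-fact a kit of its own. Remove from the covering family the at most $b$ kits that meet facts outside $\sigma$. The remaining kits are twins in the joint state, which is therefore a $(\kappa',c(b+1))$-stock. Theorem 1 gives the upper bound, and gives controllers in cases 1 and 2.

In case 3, reachable positions are finite objects with a decidable move relation. The existence of a simulation is expressed by one existential set quantifier followed by an arithmetical condition. So the problem is in $\Sigma^1_1$.

In the following reductions, the recipe has no fluents and its actions are always possible. The facility program iterates a choice among all its simple actions, with arbitrary arguments, and is therefore always final.

*Hardness in case 1.* Take an alternating machine that uses $2^n$ cells, where $n$ is polynomial in its input. We may assume that all branches halt and that each non-halting configuration has two successors. Leave $\sigma$ empty, and store the configuration in $n$-ary fluents over two constants $0,1$, with blanks represented by absent facts. Adjacency of addresses has a formula of polynomial size.

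Actions $m_0,m_1$ apply the two transitions. They do nothing in accepting configurations and are impossible in rejecting ones. The recipe is $(A_0\mid A_1)^*$, with
$$\delta_{A_i}=m_i\mid(\mathit{existential}?;m_{1-i}).$$
Target resolves the universal choices and System the existential ones. So the instance is realizable iff the machine accepts.

*Hardness in case 2.* We use the standard backward check of a computation table (compare Jančar and Sawa 2007). Take a deterministic machine with cells $0,\dots,L$, where $L=2^{2^n}-1$ and the end cells never change. Let $C(t,i)$ be the content of cell $i$ at time $t$, including any head and state information. There is a fixed function $g$ with
$$C(t+1,i)=g\big(C(t,i-1),C(t,i),C(t,i+1)\big)\qquad(0<i<L).$$
We may assume that the machine accepts iff $C(t,1)=\mathit{acc}$ for some $t$.

The facility stores a *claim* $(t,i,a)$, meaning $C(t,i)=a$. The number $t$ is kept in the counter of Lemma 8, and $a$ in propositional fluents. The $2^n$ bits of $i$ are kept in an $n$-ary fluent over $\{0,1\}$. Adding $\pm1$ to $i$, and comparing it with $0$, $L$ or a position of the input word, have FO definitions of polynomial size. The recipe is
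$$\mathit{Start};\ \big(\mathit{Explain};(A_{-1}\mid A_0\mid A_1)\big)^*.$$
Its actions are mapped as follows.

- For $\mathit{Start}$, System increments the counter any finite number $t$ of times and claims $(t,1,\mathit{acc})$.
- For $\mathit{Explain}$, if $t=0$ or $i\in\{0,L\}$, a test checks the claim directly. If it is false, there is no reply. If it is true, a flag is set that lets all later requests be answered by the empty reply. For all other $t$ and $i$, System records symbols $a_{-1},a_0,a_1$ with $g(a_{-1},a_0,a_1)=a$.
- For $A_e$, the claim becomes $(t-1,i+e,a_e)$.

A true claim can be explained by three true claims, whereas any explanation of a false claim contains a false one. By induction on $t$, System wins from a claim iff it is true. So the instance is realizable iff the machine accepts.

*Hardness in case 3.* By Lemma 8, and with propositional fluents for control, we can write a program $\mathit{step}$ that performs one step of a given nondeterministic two-counter machine while staying in $\mathcal C$. The recipe $A^*$, with
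$$\delta_A=\mathit{step};\ \mathit{step}^*;\ \mathit{initial}?,$$
is realizable iff some run visits the initial instruction infinitely often. The recipe $A$, with $\delta_A=\mathit{step}^*;\mathit{halted}?$, is realizable iff the machine can halt. $\square$

The three cases can be told apart without mentioning kits. Let $G_k(n)$ be the number of isomorphism types of pairs $(D,\mathbf a)$, where $D\in\mathcal C$ has at most $n$ active objects and $\mathbf a\in\Delta^k$.

**Corollary 1.** *Let $\mathcal C$ be a hereditary constraint. Then $\mathrm{Real}(\mathcal C)$ is decidable iff $G_k(n)=O(n)$ for every $k$. If it is undecidable, then $G_k(n)=\Omega(n^2)$ for some $k$.*

*Proof.* Suppose that $\mathcal C$ is single-stock, and treat $\mathbf a$ as an environment. Each pair is then isomorphic to some $\tau[m]$, with $m\le n$ and $\tau$ from a finite set of templates. So $G_k(n)=O(n)$.

Otherwise, $\mathcal C$ supports two counters. Let $\mathbf a$ list the contents of the registers. The values $(v_1,v_2)$ can be reached with $O(v_1+v_2+1)$ objects. Different values give non-isomorphic pairs, since decrements and zero tests are invariant under isomorphism. So $G_k(n)=\Omega(n^2)$, where $k$ is the length of $\mathbf a$. Theorem 2 completes the proof. $\square$

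Case 1 is, of course, the case in which $G_0$ is bounded.

**Example 2.** One unconstrained unary fluent, the class of matchings, and the class of cliques all fall under case 2. Linear orders, which describe queues, fall under case 3, because they have no nonempty twins. So do disjoint unions of paths with at most three vertices, because independent numbers of two-vertex and three-vertex paths give quadratic growth. Thus bounds on degree or treewidth cannot in general replace boundedness.

## Conclusions

We have extended the synthesis of manufacturing controllers from bounded states to states with one unbounded stock of interchangeable kits. We have also shown that no other hereditary constraint on finite states gives decidability, as long as arbitrary FO axioms and bounded auxiliary fluents are allowed. A facility with two independent unbounded inventories, or with an unbounded queue, therefore needs restrictions of another kind, for instance on the tests that it may perform or on the objects that it may pick. Classifying state constraints under such restrictions, and in the presence of ordered or numeric data, remains to be done.

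## References

Abdulla, P. A.; Aiswarya, C.; Atig, M. F.; Montali, M.; and Rezine, O. 2016. Recency-bounded verification of dynamic database-driven systems. In *Proc. PODS*. arXiv:1604.03413.

Alur, R., and Henzinger, T. A. 1994. A really temporal logic. *Journal of the ACM* 41(1).

Calvanese, D.; De Giacomo, G.; Montali, M.; and Patrizi, F. 2018. First-order μ-calculus over generic transition systems and applications to the situation calculus. *Information and Computation* 259.

Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *Journal of the ACM* 28(1).

De Giacomo, G.; Felli, P.; Logan, B.; Patrizi, F.; and Sardina, S. 2018. Situation calculus for synthesis of manufacturing controllers. arXiv:1807.04561.

De Giacomo, G.; Felli, P.; Logan, B.; Patrizi, F.; and Sardina, S. 2022. Situation calculus for controller synthesis in manufacturing systems with first-order state representation. *Artificial Intelligence* 302:103598.

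De Giacomo, G.; Lespérance, Y.; and Levesque, H. J. 2000. ConGolog, a concurrent programming language based on the situation calculus. *Artificial Intelligence* 121.

De Giacomo, G.; Lespérance, Y.; and Patrizi, F. 2016. Bounded situation calculus action theories. *Artificial Intelligence* 237.

De Giacomo, G.; Lespérance, Y.; Patrizi, F.; and Sardina, S. 2016. Verifying ConGolog programs on bounded situation calculus theories. In *Proc. AAAI*.

Hofmann, T., and Claßen, J. 2025. LTLf synthesis on first-order agent programs in nondeterministic environments. In *Proc. AAAI*. arXiv:2410.00726.

Jančar, P., and Sawa, Z. 2007. A note on emptiness for alternating finite automata with a one-letter alphabet. *Information Processing Letters* 104(5).

Lomuscio, A., and Michaliszyn, J. 2014. Model checking unbounded artifact-centric systems. In *Proc. KR*.

Pouzet, M. 2006. The profile of relations. *Global Journal of Pure and Applied Mathematics* 2(3). arXiv:math/0703211.

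Reiter, R. 2001. *Knowledge in Action*. MIT Press.

Schmerl, J. H. 1990. Coinductive $\aleph_0$-categorical theories. *Journal of Symbolic Logic* 55(3).

Serre, O. 2006. Parity games played on transition graphs of one-counter processes. In *Proc. FoSSaCS*, 337–351.

Zarrieß, B., and Claßen, J. 2016. Decidable verification of Golog programs over non-local effect actions. In *Proc. AAAI*.
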